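\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}

\title[Full Identifiability Beyond Group-Based Models and Level-1]{Full Identifiability of Phylogenetic Networks Beyond Group-Based Models and Beyond Level-1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brits, Holtgrefe, van Iersel and Martin proved that, under the Jukes-Cantor (JC) and Kimura models, the leaf-pattern distribution determines a level-1 semi-directed phylogenetic network, up to redirecting triangles, at every point of a natural parameter space. We extend this theorem in two directions. First, it holds under every algebraic time-reversible model with at least three states, and under the general time-reversible (GTR) model with an unknown rate matrix. Second, under JC, F81 and every other equal-input model with at least four states, it holds for a class of tree-child networks of arbitrary level. This class contains all level-1 networks and all normal networks with an outgroup. We also show that the second result cannot be extended to all strongly tree-child networks: two distinct triangle-free, strongly tree-child, level-2 networks can have the same JC distribution.
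\end{abstract}

\maketitle

\section{Introduction}

Hybridization and gene transfer give a lineage more than one parent, and histories that contain them are described by phylogenetic networks. In the displayed tree model, each site of an alignment chooses one parent at every reticulation and then evolves by a Markov process on the resulting tree. The data are samples from a distribution of \emph{leaf-patterns}. Consistent inference is possible only for those features of the network that this distribution determines.

Most answers to this identifiability question are \emph{generic}, meaning that they exclude a set of parameters of measure zero. Level-1 networks were treated under the Jukes-Cantor (JC) and Kimura (K2P, K3P) models in \cite{GL,GIJ,HS}. Casanellas et al.\ \cite{CFGHS} recently obtained weak generic identifiability results for level-1 networks under equivariant models, including the general Markov model. Englander et al.\ \cite{EFG} proved generic identifiability of triangle-free, strongly tree-child, level-2 networks under JC.

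\emph{Full} identifiability allows no exceptional parameters. Building on \cite{EFG}, Brits, Holtgrefe, van Iersel and Martin \cite[Theorem~4.9]{BHIM} proved that level-1 networks are fully identifiable under JC, K2P and K3P, up to redirecting triangles. They point out that the corresponding question is open for the general time-reversible (GTR) model. They also observe that their results, together with those of Allman, An\'e, Ba\~nos and Rhodes \cite{AABR}, identify under JC certain galled tree-child networks of higher level, subject to conditions on cycle sizes and hybrid attachment.

In Section~\ref{sec:level1} we prove that level-1 networks are fully identifiable, up to redirecting triangles, under every algebraic time-reversible model with at least three states (Theorem~\ref{thm:level1}). This contains \cite[Theorem~4.9]{BHIM}. It also settles the level-1 question for GTR, even when the two networks being compared have different rate matrices (Corollary~\ref{cor:gtr}).

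In Section~\ref{sec:treechild} we remove the bound on the level, under the equal-input models with at least four states. These include JC and F81. We consider strongly tree-child networks in which no reticulation has both parents on a single branch, unless its blob is a triangle. Each such network is fully identifiable, up to redirecting triangles, among \emph{all} strongly tree-child networks (Theorem~\ref{thm:treechild}). The class contains the level-1 networks, the binary networks in the class $\mathfrak C_4$ of \cite{AABR}, and the normal networks with an outgroup. Its members need not be galled or planar. The condition on reticulations cannot be dropped, because the generic level-2 theorem of \cite{EFG} fails at some parameter values (Theorem~\ref{thm:collision}).

The reduction to trinets and quarnets in Section~\ref{sec:level1} follows \cite{BHIM,EFG}. The plan of finding the root component first and then attaching reticulations to it is used for galled networks in \cite{AABR}. We also recall unpublished notes of A.~Kriebel on generic identifiability of strongly tree-child level-2 networks, and on level-2 trinets that mimic trees under the Kimura models. We have not been able to consult these notes, and nothing below depends on them.

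\section{Preliminaries}

\subsection{Phylogenetic Networks}

A \emph{network} on a set of taxa $\X$ is a binary semi-directed phylogenetic network without parallel edges. It is obtained from a binary rooted phylogenetic network by suppressing the root and keeping directions only on the edges that enter reticulations. The undirected edges are \emph{tree edges}. The initial vertex of a reticulation edge is a \emph{tail}, and the two tails belonging to a reticulation are its \emph{parents}.

A \emph{blob} is a maximal connected subgraph without cut edges. A network is \emph{level-$k$} if every blob has at most $k$ reticulations. The \emph{bloblet} of a non-leaf blob consists of the blob and its incident cut edges, whose far ends are regarded as leaves. A bloblet whose blob is a cycle of length $m$ is an \emph{$m$-sunlet}. Two networks \emph{agree up to redirecting triangles} if they become equal when we undirect all blobs that are triangles.

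A network is \emph{strongly tree-child} if every tail is incident to two tree edges; equivalently, all its rootings are tree-child. All networks below have this property. Deleting the reticulation edges leaves a forest, whose trees we call \emph{components}. Exactly one of them, the \emph{root component} $T_0$, has no reticulation. Every other component contains exactly one reticulation, its \emph{top}. Within a component, the vertices of degree one are the leaves of the network and the top, and those of degree two are the tails. Those of degree three are called \emph{forks}. Thus the leaf set $\X_0$ of $T_0$ has at least two elements, and every other component contains a leaf. A \emph{branch} is a maximal path of tree edges whose interior vertices are all tails.

\begin{definition}
A reticulation is \emph{short} if its two parents lie on the same branch. A network is \emph{well-spaced} if it is strongly tree-child and the blob of every short reticulation is a triangle.
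\end{definition}

Level-1 networks are well-spaced. Indeed, their non-trivial blobs are cycles, so they are strongly tree-child, and a tail between the parents of a short reticulation would put a second reticulation in its blob. A rooted network is \emph{normal} if it is tree-child and no edge $(u,r)$ is bypassed by another directed path from $u$ to $r$. If its root is adjacent to a leaf (an outgroup), then all branches are directed paths, so its semi-directed network is strongly tree-child and has no short reticulation.

We may \emph{root} a network at any $o\in\X_0$, by calling $o$ the top of $T_0$ and directing every component away from its top. The result is acyclic. The words above, below and ancestor refer to this orientation, and each vertex is its own ancestor. From every vertex, a path of tree edges leads down to a leaf.

A \emph{switching} retains one incoming edge at each reticulation. It is a spanning tree with leaf set $\X$, and suppressing its degree-two vertices gives a \emph{displayed tree}. The quartets of these trees are the \emph{displayed quartets}. In a switching, the \emph{lineage} of a vertex is its path to $o$, and the \emph{median} of three vertices is the vertex common to the three paths between them.

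\subsection{Markov Models of Evolution}

Let $\pi$ be a positive distribution on a set $\Omega$ of $\kappa\ge3$ states. Fix a basis $v_0=\mathbf 1,v_1,\dots,v_{\kappa-1}$ of $\mathbb R^\Omega$ that is orthonormal for $\langle f,g\rangle=\sum_s\pi_sf(s)g(s)$. In the corresponding \emph{algebraic time-reversible (ATR) model} \cite{AR,CHT}, each edge $e$ has a Markov matrix $M^e$ with
\[
M^ev_i=a^e_iv_i,\qquad a^e_0=1,\qquad 0<a^e_i<1\quad(i\ne0).
\]
Each reticulation independently chooses a parent, with a mixing parameter in $(0,1)$. Given the switching, the states $\xi_v$ at the vertices follow the stationary Markov process with these matrices. The matrices are reversible with respect to $\pi$, so the position of the root is irrelevant. We write $\M_\N$ for the set of resulting leaf-pattern distributions on a network $\N$.

When $\pi$ is uniform and the $v_i$ are the characters of $\mathbb Z/2\mathbb Z\times\mathbb Z/2\mathbb Z$, this is the K3P model on the parameter space $\Theta_0$ of \cite{BHIM}, and it contains JC and K2P. In the \emph{GTR model}, $M^e=\exp(t_eQ)$ with $t_e>0$, for one irreducible reversible rate matrix $Q$. It is contained in the ATR model given by an eigenbasis of $Q$. In the \emph{equal-input model}, $M^e=a_eI+(1-a_e)\mathbf 1\pi^{\mathsf T}$ with a \emph{weight} $a_e\in(0,1)$. For $\kappa=4$ this is F81, and it is JC if $\pi$ is also uniform. The matrices of an ATR or equal-input model are closed under products and convex combinations.

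\subsection{Spectral Coordinates}

As in \cite{AAR}, put $c_{ijk}=\sum_s\pi_sv_i(s)v_j(s)v_k(s)$, so that $v_iv_j=\sum_kc_{ijk}v_k$. Call $(i,j,k)$ \emph{admissible} if $i,j,k\neq0$ and $c_{ijk}\ne0$. This property does not depend on the order of the indices. Admissible triples exist, since otherwise $v_1^2=v_2^2=\mathbf 1$ and $v_1v_2=0$.

In a switching, let $a_i(x,y)$ be the product of the $a^e_i$ along the path from $x$ to $y$, and let $m$ be the median of $x,y,z$. Averaging over switchings, define the positive numbers
\[
q_{xy}(i)=\E\,a_i(x,y),\qquad q_{xyz}(i,j,k)=\E\,[a_i(x,m)a_j(y,m)a_k(z,m)].
\]
Conditioning on the switching and on $\xi_m$ gives
\[
\E[v_i(\xi_x)v_i(\xi_y)]=q_{xy}(i),\qquad \E[v_i(\xi_x)v_j(\xi_y)v_k(\xi_z)]=c_{ijk}\,q_{xyz}(i,j,k).
\]
For leaves $x,y,z$, the distribution therefore determines every $q_{xy}(i)$, and every $q_{xyz}(i,j,k)$ with $(i,j,k)$ admissible.

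\section{Restrictions}

This section reduces both identifiability theorems to bloblets. The arguments are of a standard kind; compare \cite{ABMR,BHIM,GIJ}.

For a level-1 network $\N$ and $Y\subseteq\X$ with $|Y|\ge3$, the restricted network $\N|_Y$ is obtained as follows. Call a cut edge \emph{relevant} if $Y$ meets both of its sides. Keep each cycle that is incident to at least three relevant cut edges, one of them at its reticulation. Delete one reticulation edge from every other cycle. Then exhaustively delete degree-one vertices outside $Y$ and suppress degree-two vertices. The displayed trees of $\N|_Y$ are the restrictions of those of $\N$.

\begin{lemma}\label{lem:marginal}
Let $\mathbf p\in\M_\N$, under an ATR or equal-input model.
\begin{enumerate}
\item If $Y$ consists of one leaf beyond each cut edge incident to a non-leaf blob, then the marginal of $\mathbf p$ on $Y$ lies in the model of the bloblet.
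\item If $\N$ is level-1 and $|Y|\geq 3$, then the marginal of $\mathbf p$ on $Y$ lies in the model of $\N|_Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
The parts of a switching on the two sides of a cut edge are independent. In (1), averaging over the choices outside the blob replaces the path to each leaf of $Y$ by one edge. The matrix of this edge is a convex combination of products of edge matrices, so it lies in the model. In (2), the same argument applies to cycles with two relevant cut edges. In any other cycle that is not kept, the choice of parent does not affect the subtree spanned by $Y$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $\N$ be strongly tree-child and let $A|B$ be a split of $\X$ with $|A|,|B|\ge2$. Then $A|B$ is induced by a cut edge if and only if $\N$ displays no quartet $ab|a'b'$ with $a,a'\in A$ and $b,b'\in B$.
\end{lemma}
\begin{proof}
Necessity is clear. If no such quartet is displayed, then every displayed tree has the split $A|B$. Root $\N$ at $o\in\X_0$, say with $o\in B$. In each switching $\sigma$, the set $A$ consists of the leaves below its lowest common ancestor $v_\sigma$. Choose $\sigma$ so that $v=v_\sigma$ is not strictly below any $v_\tau$. A path of tree edges leads from $v$ down to a leaf of $A$. In every switching $\tau$, both $v$ and $v_\tau$ lie on the lineage of that leaf. Hence all of $A$ is below $v$ in every switching.

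Suppose that $\N$ has a directed path from $v$ to some $b\in B$. Take two paths of $\sigma$ from $v$ to $A$ with different first edges, and trace the path to $b$ upwards until it meets one of them. These edges extend to a switching $\tau$ in which $v_\tau=v$ and $b$ is below $v$, a contradiction. So the leaves below $v$ in $\N$ are exactly those of $A$.

If a vertex strictly below $v$ had a parent not below $v$, then some lineage of a leaf of $A$ would avoid $v$. Therefore the edge entering $v$ is a cut edge, and it induces $A|B$.
\end{proof}

\begin{corollary}\label{cor:blobs}
Let $\N,\N'$ be strongly tree-child networks with the same displayed quartets and with $\M_\N\cap\M_{\N'}\neq\emptyset$. Then they have the same tree of blobs, and the models of corresponding bloblets intersect.
\end{corollary}
\begin{proof}
A bloblet of a strongly tree-child network is strongly tree-child. If it has $k$ reticulations, it has at least $k+2$ leaves. So contracting the blobs gives a tree without degree-two vertices, and such a tree is determined by its splits. Now apply Lemmas~\ref{lem:cut} and~\ref{lem:marginal}(1).
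\end{proof}

\section{Full Identifiability of Level-1 Networks under Reversible Models}\label{sec:level1}

Throughout this section we fix an ATR model with $\kappa\ge3$ states.

\subsection{Trinet Inequality (Level-1)}

A level-1 network on three leaves is a 3-star or a 3-sunlet. The next lemma replaces the model-specific inequalities of \cite{EFG} and \cite[Lemmas~4.1 and~4.2]{BHIM}. For admissible $(i,j,k)$, put
\[
R_{xyz}(i,j,k)=\frac{q_{xyz}(i,j,k)\,q_{xyz}(j,i,k)\,q_{xy}(k)}{q_{xy}(i)\,q_{xy}(j)\,q_{xz}(k)\,q_{yz}(k)}.
\]

\begin{lemma}\label{lem:trinet}
On a 3-star, $R_{xyz}(i,j,k)=1$. On a 3-sunlet with $z$ adjacent to the reticulation, every admissible triple has an ordering for which $R_{xyz}(i,j,k)<1$. In particular, the two models are disjoint.
\end{lemma}
\begin{proof}
The eigenvalues of pendant edges cancel in $R$, which proves the first claim. In the sunlet, let $f_i$ be the eigenvalues of the tree edge of the triangle. Let $\alpha_k,\beta_k$ be the eigenvalues of the reticulation edges on the sides of $x$ and $y$, multiplied by their probabilities. Omitting pendant edges, we have $q_{xy}(i)=f_i$ and
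\[
q_{xz}(k)=\alpha_k+\beta_kf_k,\quad q_{yz}(k)=\alpha_kf_k+\beta_k,\quad q_{xyz}(i,j,k)=\alpha_kf_j+\beta_kf_i.
\]
Hence
\[
R_{xyz}(i,j,k)=\frac{\alpha_k^2+\beta_k^2+\alpha_k\beta_k(f_i/f_j+f_j/f_i)}{\alpha_k^2+\beta_k^2+\alpha_k\beta_k(f_k+1/f_k)}.
\]
Order the triple so that $f_k\le f_i,f_j$. Since $f_i,f_j<1$, both $f_i/f_j$ and $f_j/f_i$ are less than $1/f_k$. Thus
\begin{equation}\label{eq:smallest}
f_i/f_j+f_j/f_i<f_k+1/f_k,
\end{equation}
and the result follows.
\end{proof}

\subsection{Level-1 Quarnets}

A level-1 network on four leaves is a tree, a single triangle, a double triangle, or a 4-sunlet. All but the last have a non-trivial split. We allow every placement of the reticulations in triangles, since different placements can give different sets of distributions \cite{Currie}.

\begin{lemma}\label{lem:double}
Let $\N$ and $\N'$ be double-triangle networks with splits $12|34$ and $13|24$. Then $\M_\N\cap\M_{\N'}=\emptyset$.
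\end{lemma}
\begin{proof}
Suppose that they share a distribution. If $m$ is an end of a cut edge with split $xy|zw$, then independence of the two sides gives $q_{xz}(k)=q_{xm}(k)q_{mz}(k)$ and $q_{xyz}(i,j,k)=q_{xym}(i,j,k)q_{mz}(k)$. Consequently
\begin{equation}\label{eq:slide}
q_{xz}(k)q_{yw}(k)=q_{xw}(k)q_{yz}(k),\qquad
\frac{q_{xyz}(i,j,k)}{q_{xz}(k)}=\frac{q_{xyw}(i,j,k)}{q_{xw}(k)}.
\end{equation}
Conditioning on $\xi_m$ also gives
\begin{equation}\label{eq:four}
\E[v_i(\xi_x)v_j(\xi_y)v_{i'}(\xi_z)v_{j'}(\xi_w)]=\sum_{k=0}^{\kappa-1}c_{ijk}c_{i'j'k}\,q_{xym}(i,j,k)\,q_{zwm}(i',j',k).
\end{equation}
For admissible triples, the common distribution satisfies \eqref{eq:slide} for both splits.

\textbf{Case 1:} \emph{some triple $(i,i,k)$ is admissible.} The two ends of the central edge of $\N$ lie in one component, so they are not both reticulations. Hence some leaf is adjacent to a reticulation, and by symmetry we may assume that it is leaf $3$. The split $13|24$ gives
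\begin{equation}\label{eq:case1}
q_{123}(i,i,k)/q_{12}(i)=q_{143}(i,i,k)/q_{14}(i).
\end{equation}
We evaluate both sides in $\N$. Let $A$ be the expectation of $a_k(3,u)$, where $u$ is the parent chosen by the reticulation at $3$. Both parents always lie on the path from $1$ to $4$, and this path is independent of the choice. So the right side equals $A$.

Let $m$ be the end of the central edge on the side of $\{1,2\}$. Then $q_{12m}(i,i,k)\le q_{12}(i)$, so the left side is at most $q_{m3}(k)$. But $q_{m3}(k)<A$, because the path from $3$ to $m$ contains $u$ and then the central edge. This contradicts \eqref{eq:case1}.

\textbf{Case 2:} \emph{every admissible triple has distinct entries.} Then $v_i^2=\mathbf 1$ for all $i$. Fix distinct nonzero $i,j$. We have $c_{ij0}=0$ and $\sum_kc_{ijk}^2=\langle v_iv_j,v_iv_j\rangle=1$.

The first identity in \eqref{eq:slide}, for both splits, gives $q_{12}q_{34}=q_{13}q_{24}=q_{14}q_{23}$ at every index $l$. So there are positive numbers $g_x(l)$ with $q_{xy}(l)=g_x(l)g_y(l)$ for all leaves $x\ne y$. For admissible $(i,j,k)$, put
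\[
t_{xyz}(i,j,k)=\frac{q_{xyz}(i,j,k)}{g_x(i)g_y(j)g_z(k)}.
\]
View $t$ as a function of a placement of the labels $i,j,k$ on three of the four leaves. The second identity in \eqref{eq:slide} says that $t$ is unchanged when a label moves to the empty leaf along an edge of the cycle $(1,2,4,3)$. Such moves connect all placements having the same cyclic order of labels. Let $t_k^+$ and $t_k^-$ be the values for the two cyclic orders. Then $R_{xyz}=t_k^+t_k^-$ for every ordering of the triple and every choice of $x,y,z$. Three leaves of $\N$ induce a 3-sunlet, so $t_k^+t_k^-<1$ by Lemma~\ref{lem:trinet}.

Now evaluate $\E[v_i(\xi_1)v_i(\xi_2)v_j(\xi_3)v_j(\xi_4)]$ by \eqref{eq:four}. In $\N$ only $k=0$ contributes, and we get $q_{12}(i)q_{34}(j)$. In $\N'$ we get
\[
\sum_{k:\,c_{ijk}\neq0}c_{ijk}^2\,\frac{q_{132}(i,j,k)\,q_{241}(i,j,k)}{q_{12}(k)}
=q_{12}(i)q_{34}(j)\sum_{k:\,c_{ijk}\neq0}c_{ijk}^2\,t_k^+t_k^-,
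\]
because the two placements have opposite cyclic orders. The second value is strictly smaller, a contradiction.
\end{proof}

\begin{lemma}\label{lem:quarnet}
If two level-1 networks on four leaves share a distribution, then they have the same non-trivial split or they are the same 4-sunlet.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:marginal} and~\ref{lem:trinet}, the same triples of leaves induce 3-sunlets in both networks. As in \cite{BHIM}, there are $0$, $2$, $3$ or $4$ such triples for a tree, a single triangle, a 4-sunlet or a double triangle, respectively. So the networks have the same type.

For a tree with split $xy|zw$, the product $q_{xy}(1)q_{zw}(1)$ strictly exceeds the other two products of this form. For a single triangle, the two triples intersect in one side of the split. Double triangles are covered by Lemma~\ref{lem:double}.

For a 4-sunlet, the leaf $x$ at the reticulation is the unique leaf in all three triples. Deleting $x$ and its reticulation leaves a 3-star on $a,b,c$. Its eigenvalues $\ell_a(k)=(q_{ab}(k)q_{ac}(k)/q_{bc}(k))^{1/2}$, and similarly $\ell_b,\ell_c$, are determined by the distribution. The two parents lie on different legs of this star, and it remains to find the third leg. For admissible $(i,j,k)$, put
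\[
h_a=\frac{q_{xa}(k)}{\ell_a(k)},\qquad
h_{ab}=\frac{q_{abx}(i,j,k)}{\ell_a(i)\ell_b(j)}+\frac{q_{abx}(j,i,k)}{\ell_a(j)\ell_b(i)},\qquad
K_a=2h_a-h_{ab}-h_{ac}+h_{bc},
\]
and define the other symbols by permuting $a,b,c$. Each of these quantities is a sum of one contribution from each parent.

Consider a parent $u$ on the leg of $a$. Let $f_l$ be the eigenvalues of the edge from $u$ to the centre, and let $\alpha$ be the probability of choosing $u$ multiplied by the value of $a_k(x,u)$ under this choice. The contributions of $u$ are
\[
h_a=\alpha/f_k,\quad h_b=h_c=\alpha f_k,\quad h_{ab}=h_{ac}=\alpha(f_i/f_j+f_j/f_i),\quad h_{bc}=2\alpha f_k.
\]
So $u$ contributes $0$ to $K_b$ and $K_c$, and $2\alpha(f_k+1/f_k-f_i/f_j-f_j/f_i)$ to $K_a$. By \eqref{eq:smallest}, the latter is positive for some admissible triple. Thus the leg without a parent is the unique one for which $K$ vanishes on all admissible triples.
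\end{proof}

\subsection{Level-1 Phylogenetic Networks}

\begin{theorem}\label{thm:level1}
Let $\N$ and $\N'$ be level-1 networks on $\X$, with $|\X|\geq3$. Under any ATR model with at least three states, if $\M_\N\cap\M_{\N'}\ne\emptyset$, then $\N$ and $\N'$ agree up to redirecting triangles.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:marginal} and~\ref{lem:quarnet}, the networks display the same quartets. By Corollary~\ref{cor:blobs}, it suffices to compare corresponding bloblets. Those with three leaves are covered by Lemma~\ref{lem:trinet}.

A level-1 bloblet with at least four leaves is a sunlet. The triples inducing 3-sunlets are exactly those containing the leaf $x$ at the reticulation, so Lemma~\ref{lem:trinet} determines $x$. The other leaves are arranged along a path. Lemma~\ref{lem:quarnet}, applied to $\{x,a,b,c\}$, determines which of $a,b,c$ lies between the other two. This determines their order up to reversal, and hence the sunlet.
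\end{proof}

\begin{corollary}\label{cor:gtr}
Suppose that level-1 networks $\N,\N'$ have the same leaf-pattern distribution under GTR models with at least three states and with rate matrices $Q,Q'$. Then they agree up to redirecting triangles.
\end{corollary}
\begin{proof}
A one-leaf marginal gives $\pi$. The transition matrix between two leaves of $\N$ is $\E\exp(tQ)$, where $t>0$ is their distance in a random switching. Since $\lambda\mapsto\E e^{t\lambda}$ is strictly increasing, this matrix has the same eigenspaces as $Q$. It likewise has the same eigenspaces as $Q'$. So both processes belong to one ATR model, and Theorem~\ref{thm:level1} applies.
\end{proof}

\section{Full Identifiability of Tree-Child Networks of Arbitrary Level}\label{sec:treechild}

We now work with an equal-input model on $\kappa\ge4$ states. When two networks are compared, we assume that they have been given parameters producing the same leaf-pattern distribution. In particular, they have the same $\pi$.

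\subsection{Partition Probabilities}

We use the random cluster description of the model \cite{CS}. Choose a switching, cut each edge $e$ independently with probability $1-a_e$, and give each resulting cluster an independent state from $\pi$. For a partition $\lambda$ of a set of vertices, let $P(\lambda)$ be the probability that the clusters induce $\lambda$ on that set. For example, $P(xyz)$ is the probability that $x,y,z$ are connected. Similarly, $P(xy|zw)$ is the probability that $x,y$ lie in one cluster and $z,w$ lie in another; the bar never denotes conditioning. For leaves, $P(xy|zw)>0$ exactly when $xy|zw$ is a displayed quartet, as in the JC quartet test of \cite{EFG}.

Let $P'$ refer to the second network, and put $\Delta=P-P'$.

\begin{lemma}\label{lem:partition}
We have $\Delta(\lambda)=0$ for all partitions $\lambda$ of at most four leaves. For any five distinct leaves, $\Delta(abcde)=-3\Delta(ab|cde)$. In particular, the two networks display the same quartets.
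\end{lemma}
\begin{proof}
Let $Y$ be a set of at most five leaves, and let $\hat0$ be its partition into singletons. If a pattern $s$ on $Y$ has the partition $\varrho$ as its level sets, then
\begin{equation}\label{eq:kernel}
\sum_{\lambda\text{ refines }\varrho}\Delta(\lambda)\prod_{B\in\lambda}\pi_{s_B}=0,
\end{equation}
where $s_B$ is the state on $B$. Every $\varrho\ne\hat0$ has at most four blocks and so arises from a pattern. Hence $\Delta(\hat0)=0$ implies $\Delta=0$, by induction on refinement. If $|Y|\le\kappa$, then \eqref{eq:kernel} for $\varrho=\hat0$ gives $\Delta(\hat0)=0$.

Now let $|Y|=5$ and $\kappa=4$. Taking $\varrho=ab|c|d|e$ gives $\pi_\omega\Delta(\hat0)+\Delta(\varrho)=0$ for every state $\omega$. So $\Delta(\hat0)=0$ unless $\pi$ is uniform. For uniform $\pi$, M\"obius inversion of \eqref{eq:kernel} in the partition lattice gives
\[
\Delta(\lambda)=4^{|\lambda|-5}\,\Delta(\hat0)\prod_{B\in\lambda}(-1)^{|B|-1}(|B|-1)!.
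\]
The coefficients of $4^{-5}\Delta(\hat0)$ for $abcde$ and $ab|cde$ are $96$ and $-32$.
\end{proof}

There is a well-known redundancy among the parameters at a reticulation. Suppose that its incoming edges have weights $a_1,a_2$ and probabilities $\delta,1-\delta$, and put $\sigma=\delta a_1+(1-\delta)a_2$. Give both edges weight $1$, replace $\delta$ by $\delta a_1/\sigma$, and multiply the weight of the outgoing edge by $\sigma$. The probabilities that the child of the reticulation is joined through it to either parent are unchanged. Hence so are all partition probabilities on leaves.

From now on, parameters are in this \emph{normal form}. Tree-edge weights and mixing parameters lie in $(0,1)$, and reticulation edges are never cut. Every such choice comes from original parameters, by reversing the operation with $\sigma$ close to $1$. We still have $P(uv)<1$ for $u\ne v$, since some switching joins $u$ and $v$ by a path containing a tree edge.

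We regard a tree edge of weight $a$ as an interval of length $-\log a$ that is cut by a Poisson process of rate one. Partition probabilities are then defined for arbitrary \emph{points} of tree edges.

\subsection{Trinet Inequality (Level-$k$)}

The inequality in the next lemma was conjectured in \cite{EFG} and proved in \cite[Lemma~5.5]{BHIM}. We include a proof because we need the equality case in this form.

\begin{lemma}\label{lem:median}
Let $\N$ be strongly tree-child and rooted at $o$. For distinct leaves $a,b,c$,
\[
P(ab)P(ac)P(bc)\ge P(abc)^2.
\]
If equality holds, then $a,b,c$ have the same median in every switching. If moreover $o\notin\{a,b,c\}$, then only one quartet on $\{o,a,b,c\}$ is displayed.
\end{lemma}
\begin{proof}
Say that $m$ \emph{separates} vertices $y,z$ if it lies on the path between them in every switching.

\textbf{Claim.} If $m$ separates $y,z$, then $m$ lies on all lineages of $y$ or on all lineages of $z$, and $P(yz)=P(ym)P(mz)$. Distinct separators $m$ give distinct ratios $P(ym)/P(mz)$.

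If $y$ and $z$ both had lineages avoiding $m$, we could follow the second until it meets the first. This would give a switching in which their path avoids $m$. So assume that $m$ is on all lineages of $y$. Let $D$ be the set of vertices other than $m$ on directed paths from $m$ to $y$. No vertex of $D$ is an ancestor of $z$, since otherwise some switching would join $y$ to $z$ strictly below $m$. The path from $y$ to $m$ depends only on the choices and edges entering $D$. The path from $m$ to $z$ depends only on those entering ancestors of $m$ or $z$. These are independent, which proves the product formula.

Let $m'\ne m$ be another separator. If $m'\in D$, then $m'$ separates $y,m$, and so $P(ym)<P(ym')$. Otherwise $m'$ separates $m,z$, and so $P(mz)<P(m'z)$. The two products both equal $P(yz)$, so the ratios differ. This proves the claim.

We now prove the inequality for arbitrary vertices $x,y,z$, and show that equality forces one vertex to separate all three pairs. We use induction on the sum of their positions in a topological order. If two of them coincide, then equality holds and that vertex separates all three pairs.

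Otherwise let $x$ come last. For each parent $u$ of $x$, let $w_u$ be the probability that the edge $ux$ is chosen and uncut. Then $P(xy)=\sum_uw_uP(uy)$, and similarly for $P(xz)$ and $P(xyz)$. Induction and the Cauchy--Schwarz inequality give
\[
P(xyz)\le\sum_uw_u\sqrt{P(uy)P(uz)P(yz)}\le\sqrt{P(xy)P(xz)P(yz)}.
\]
If equality holds, then each triple $u,y,z$ has a common separator $m_u$, and the ratio $P(uy)/P(uz)=P(ym_u)/P(m_uz)$ does not depend on $u$. By the claim, all $m_u$ are equal to one vertex $m$. This vertex separates all pairs from $x,y,z$.

For the leaves $a,b,c$, a common separator $m$ is their median in every switching. By the claim, $m$ lies on all lineages of at least two of them, say $a$ and $b$. If $o\notin\{a,b,c\}$, every switching therefore displays $ab|co$.
\end{proof}

\begin{lemma}\label{lem:root}
Let $\N,\N'$ be strongly tree-child networks with the same distribution, and suppose that $\N$ has no short reticulation. Then their root components have the same leaves and are the same metric tree, after suppressing tails.
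\end{lemma}
\begin{proof}
Let $\X_0,\X_0'$ be the two leaf sets. Equality holds in Lemma~\ref{lem:median} for any three leaves of $\X_0$, since they are joined by tree edges in $\N$. By Lemma~\ref{lem:partition}, equality also holds for them in $\N'$.

Suppose that $o\in\X_0'\setminus\X_0$. In $\N$, a highest reticulation above $o$ has both parents in $T_0$. They lie on different branches, so there is a fork between them. Choose $a,b,c\in\X_0$ in the three directions from this fork, with $a$ and $b$ beyond the two parents. Then $\N$ displays $oa|bc$ and $ob|ac$, and hence so does $\N'$. This contradicts Lemma~\ref{lem:median} for $\N'$ rooted at $o$. Thus $\X_0'\subseteq\X_0$.

Suppose that $x\in\X_0\setminus\X_0'$. In $\N'$, a highest reticulation above $x$ has both parents on the path between two leaves $a,b\in\X_0'$. Either parent can be the median of $a,b,x$. Since $a,b,x\in\X_0$, this again contradicts Lemma~\ref{lem:median}.

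Finally, the numbers $-\log P(ab)$ for $a,b\in\X_0$ are the leaf distances in both root components. These distances determine the metric tree \cite{SS}.
\end{proof}

\subsection{Attachment Measures}

Let $\N,\N'$ be strongly tree-child networks with the same distribution, both rooted at a leaf $o$. A \emph{stem} of $\N$ is a union of components that includes $T_0$ and the parents of each of its reticulations, together with the edges entering those reticulations. The tails of all other reticulations are regarded as ordinary interior points of edges. A \emph{common stem} $S$ consists of a stem of $\N$ and a stem of $\N'$, identified by an isomorphism that preserves leaf labels, lengths and mixing parameters. Partition probabilities for points of $S$ are the same in both networks. A component of $S$ is \emph{lowest} if it contains no parent of a reticulation of $S$.

Let $x$ be a leaf outside $S$. For a point $p\in S$, let $\mu_x(p)$ be the probability that the lineage of $x$ in $\N$ first meets $S$ at $p$ and is uncut up to that point. Define $\mu_x'$ likewise for $\N'$, and put $\nu=\mu_x-\mu_x'$. These measures are finitely supported. They have no atom at a vertex of $S$, because their atoms are tails of reticulations outside $S$.

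Let $\lambda$ be a partition of $x$ and some leaves of $S$, in which $x$ is not a singleton. Write $\lambda_p$ for the partition with $p$ in place of $x$. Conditioning on the lineage of $x$ outside $S$ gives
\begin{equation}\label{eq:integral}
\Delta(\lambda)=\int P(\lambda_p)\,d\nu(p).
\end{equation}

Let $T$ be a lowest component of $S$. Let $m$ be its top or one of its forks, and let $y$ be a leaf of $T$ strictly below $m$. For $p\in T$, let $\bar p$ be the nearest point to $p$ on the tree path $[m,y]$, and define
\[
U_{m,y}(p)=P(p\bar p)\Big(\frac1{P(m\bar p)}-1\Big),\qquad V_{m,y}(p)=P(p\bar p)\big(1-P(m\bar p)\big).
\]
Set both functions equal to zero outside $T$.

\begin{lemma}\label{lem:local}
We have $\int U_{m,y}\,d\nu=\int V_{m,y}\,d\nu=0$.
\end{lemma}
\begin{proof}
Write $U,V$ for the two functions. We choose a set $Z$ of leaves of $S$ as follows.
\begin{itemize}
\item If $m=o$, put $Z=\{o\}$.
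\item If $m$ is a fork, put $Z=\{o,y'\}$, where $y'$ is a leaf of $T$ below the child of $m$ that does not lead to $y$.
\item If $m$ is a reticulation with parents $u,w$, put $Z=\{o,a,b\}$, where $a,b$ are leaves reached from $u,w$ by going down tree edges. Take $a=b$ if one parent is below the other in the same component.
\end{itemize}
In every switching, the subtree spanned by $Z$ contains $m$, or, in the third case, both parents of $m$. It contains no point of $[m,y]$ other than $m$. Thus $m$ is connected to $Z$ whenever $Z$ is connected. We claim that, for all $p\in S$,
\begin{equation}\label{eq:UV}
P(py|Z)=P(my)P(Z)\,U(p),\qquad P(pyZ)-P(my)P(pZ)=P(my)P(Z)\,V(p).
\end{equation}

If $p\notin T$ or $\bar p=m$, then the path from $p$ to $y$ always contains $m$, since $T$ is lowest. So $P(py|Z)=0$. Also, given that $p$ and $Z$ are connected, $y$ joins them exactly when $[m,y]$ is uncut. Hence both identities read $0=0$.

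Otherwise the paths $[p,\bar p]$, $[m,\bar p]$, $[\bar p,y]$ and the subtree spanned by $Z$ are cut independently. With $s=P(m\bar p)$ we get
\begin{gather*}
P(py|Z)=P(p\bar p)\frac{P(my)}{s}(1-s)P(Z),\\
P(pyZ)=P(p\bar p)P(my)P(Z),\qquad P(pZ)=P(p\bar p)\,s\,P(Z).
\end{gather*}
This proves \eqref{eq:UV}.

Integrate \eqref{eq:UV} using \eqref{eq:integral}. Since $\Delta(xZ)=0$ by Lemma~\ref{lem:partition}, we obtain
\begin{equation}\label{eq:UVint}
\Delta(xy|Z)=P(my)P(Z)\int U\,d\nu,\qquad \Delta(xyZ)=P(my)P(Z)\int V\,d\nu.
\end{equation}
If $|Z|\le2$, both left sides vanish and we are done.

It remains to treat $Z=\{o,a,b\}$ with $a\ne b$. Name the parents so that $w$ is not an ancestor of $u$. Then no point of the tree path $[w,b]$ is an ancestor of $a$. Indeed, such a point would be above $u$ or on $[u,a]$, and in the latter case we would have taken $a=b$. We claim that, for all $p\in S$,
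\begin{equation}\label{eq:five}
P(yb|pao)+P(wb)\big[P(pyao)-P(my)P(pao)\big]=P(wb)P(my)P(mao)\,V(p).
\end{equation}

If $p\in T$, then the paths from $y$ to $b$ and from $p$ to $a$ both contain $m$, so the first term is zero. The bracket equals $P(my)P(mao)V(p)$, by the computation above.

If $p\notin T$, let $H$ be the event that $p,a,o$ lie in one cluster that does not contain $m$. The bracket equals $-P(my)\Pr(H)$. On $H$ the reticulation $m$ chooses $w$, because $u$ lies on the path from $a$ to $o$. Hence $yb|pao$ occurs exactly when $H$ occurs and both $[m,y]$ and $[w,b]$ are uncut.

Fix a switching in which $m$ chooses $w$. If the path from $p$ to $a$ meets $[w,b]$, then it contains $w$, and $H$ is impossible. Otherwise $H$ does not depend on the cuts in $[w,b]$ or $[m,y]$. Therefore $P(yb|pao)=\Pr(H)P(my)P(wb)$, which proves \eqref{eq:five}.

The bracket in \eqref{eq:five} involves at most four points, so its integral against $\nu$ is zero. Thus $\Delta(yb|xao)$ is a positive multiple of $\int V\,d\nu$. By \eqref{eq:UVint}, so is $\Delta(xyabo)$. But Lemma~\ref{lem:partition} gives
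\[
\Delta(xyabo)=-3\Delta(yb|xao)=-3\Delta(xy|abo).
\]
Hence $\int V\,d\nu=0$ and all three differences vanish. Now \eqref{eq:UVint} gives $\int U\,d\nu=0$.
\end{proof}

The next lemma is the main step. It places no bound on the number of atoms of $\mu_x'$.

\begin{lemma}\label{lem:rigid}
If the positive part of $\nu$ has at most one atom on each branch of $S$, then $\nu=0$. In particular, if $\mu_x$ has at most one atom on each branch, then $\mu_x'=\mu_x$.
\end{lemma}
\begin{proof}
Write $\nu=\nu^+-\nu^-$, where $\nu^\pm$ are positive measures with disjoint supports. Let $T$ be a lowest component of $S$ with top $r$, and put
\[
\theta=\int_TP(rp)\,d\nu(p).
\]
We first show that $\theta\le0$, with equality only if $\nu$ vanishes on $T$.

We construct a function $F\ge0$ on $T$ whose zeros are exactly the atoms of $\nu^+$ in $T$. It will differ from $p\mapsto P(rp)$ by a linear combination of the functions in Lemma~\ref{lem:local}. Start with $F(p)=P(rp)$, and treat each branch after all branches above it.

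Consider a branch with upper end $m$, where inductively $F(m)>0$. Use the coordinate $s=P(mp)$ on this branch, and choose a leaf $y$ of $T$ at or below its lower end. On the branch, $P(rp)$ and all functions added so far lie in the span of $1/s,1,s$. The functions $U_{m,y}$ and $V_{m,y}$ restrict to $1/s-1$ and $1-s$, and they vanish on all branches already treated. By adding multiples of them, we can make $F$ equal on this branch to any element of the span that has value $F(m)$ at $s=1$.

If the branch has no atom of $\nu^+$, make $F$ constant on it. If it has one at $s_0$, take
\[
F=F(m)\,\frac{(s-s_0)^2}{s\,(1-s_0)^2}.
\]
The atom is an interior point, so $F$ is positive at the lower end and the construction continues.

By Lemma~\ref{lem:local},
\[
\theta=\int_TF\,d\nu=-\int_TF\,d\nu^-\le0.
\]
If $\theta=0$, then $\nu^-$ vanishes on $T$. In that case $0=\theta=\int_TP(rp)\,d\nu^+$, so $\nu^+$ vanishes on $T$ as well.

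We now use induction on the number of components of $S$. If $S=T_0$, then $\theta=\Delta(xo)=0$, and hence $\nu=0$. Otherwise $r$ is a reticulation, choosing its parents $u,w$ with probabilities $\alpha,\beta$. Removing $T$ gives a smaller common stem $\bar S$. The difference of the attachment measures of $x$ on $\bar S$ is
\[
\bar\nu=\nu|_{\bar S}+\theta(\alpha\delta_u+\beta\delta_w),
\]
where $\delta_u,\delta_w$ are point masses. Since $\theta\le0$, every positive atom of $\bar\nu$ is a positive atom of $\nu$. So $\bar\nu=0$ by induction. As $u$ is a vertex of $S$, the measure $\nu$ has no atom at $u$, and therefore $\theta=0$. It follows that $\nu$ vanishes on both $T$ and $\bar S$.
\end{proof}

\subsection{Well-Spaced Phylogenetic Networks}

\begin{proposition}\label{prop:noshort}
Let $\N,\N'$ be strongly tree-child networks with the same distribution, and suppose that $\N$ has no short reticulation. Then $\N=\N'$, and their parameters in normal form are equal.
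\end{proposition}
\begin{proof}
By Lemma~\ref{lem:root}, we may root both networks at the same leaf $o$, and their root components form a common stem. Let $S$ be a maximal common stem. Every component contains a leaf, so it suffices to show that $S$ contains all leaves.

Suppose not. Choose a component $T$ of $\N$ outside $S$ whose top $r$ has both parents $u,w$ in $S$, with probabilities $\alpha,\beta$. Let $D$ be the set of leaves $z$ outside $S$ for which $\mu_z$ is supported on $\{u,w\}$. Equivalently, all lineages of $z$ pass through $r$. The set $D$ contains the leaves of $T$, and for $z\in D$ we have
\[
\mu_z=P(zr)(\alpha\delta_u+\beta\delta_w).
\]
Since $r$ is not short, Lemma~\ref{lem:rigid} gives $\mu_z'=\mu_z$.

Fix $z\in D$. In $\N'$, let $r'$ be a highest reticulation outside $S$ that is an ancestor of $z$, and let $T'$ be its component. Both parents of $r'$ lie in $S$ and are atoms of $\mu_z'$, so they are $u$ and $w$. Define $D'$ from $r'$ in the same way as $D$. We have shown that $D\subseteq D'$, and Lemma~\ref{lem:rigid} with the networks exchanged gives $D'\subseteq D$. Comparing atoms shows that $r'$ also has probabilities $\alpha,\beta$. In particular, $P(ro)=P'(r'o)$.

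It remains to compare $T$ and $T'$. Each component of $\N$ has all or none of its leaves in $D$. If a component other than $T$ has its leaves in $D$, then so do the components containing the parents of its top. Take all components with leaves in $D$, and the reticulation edges between them. Lengthen the edge below $r$ by $-\log P(ro)$, and rename $r$ as a leaf $o$.

The result is a strongly tree-child network without short reticulations, whose root component is the lengthened $T$. Its distribution is the marginal on $D\cup\{o\}$, since the connection from $r$ to $o$ is independent of these components. The same construction in $\N'$ gives a strongly tree-child network with the same distribution. By Lemma~\ref{lem:root}, $T$ and $T'$ are the same metric tree. Hence $S\cup T$ is a common stem, contradicting maximality.
\end{proof}

\begin{theorem}\label{thm:treechild}
Let $\N$ be a well-spaced network of any level on $\X$, with $|\X|\geq3$, and let $\N'$ be any strongly tree-child network on $\X$. Under an equal-input model with at least four states, such as JC or F81, if $\M_\N\cap\M_{\N'}\ne\emptyset$, then $\N$ and $\N'$ agree up to redirecting triangles.
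\end{theorem}
\begin{proof}
By Lemma~\ref{lem:partition} and Corollary~\ref{cor:blobs}, it suffices to compare corresponding bloblets. A reticulation is short in its bloblet exactly when it is short in the network, since in both cases this means that its parents are joined by a path of tree edges containing only tails. So each bloblet of $\N$ either has no short reticulation or is a 3-sunlet.

In the first case, Proposition~\ref{prop:noshort} applies. In the second case, the bloblet of $\N'$ has three leaves and hence at most one reticulation. By Lemma~\ref{lem:trinet}, it is a 3-sunlet too.
\end{proof}

\subsection{Failure of Full Identifiability at Level-2}

\begin{theorem}\label{thm:collision}
For every $n\ge4$, there are two distinct triangle-free, strongly tree-child, level-2 networks on $n$ leaves whose JC models intersect. The same networks have intersecting models under K2P, K3P, GTR and every equal-input model.
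\end{theorem}
\begin{proof}
Let $\N$ have leaves $a,b,x,y$ and three components, namely the paths
\[
(a,u,p,w,b),\qquad (r,p',x),\qquad (r',y).
\]
The reticulation $r$ has parents $u,w$, and $r'$ has parents $p,p'$. This network is strongly tree-child and level-2, and its cycles have lengths $4,5,5$. Let $\N'$ be its image under the permutation $\iota=(a\,x)(b\,y)$. The leaf adjacent to a reticulation is $y$ in $\N$ and $b$ in $\N'$, so the networks are distinct. It suffices to find parameters on $\N$ whose partition probabilities are invariant under $\iota$.

By inclusion--exclusion, these probabilities are determined by the connection probabilities of pairs and triples, and by the probabilities of the four partitions without singletons. Those four partitions, and the pairs $ax$ and $by$, are fixed by $\iota$. So we need only
\begin{equation}\label{eq:symmetry}
P(ab)=P(xy),\quad P(ay)=P(bx),\quad P(aby)=P(bxy),\quad P(abx)=P(axy).
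\end{equation}

We use the normal form. Give $up$ and $pw$ weight $1/2$, and give $rp'$ weight $s$. Let $r$ choose $u$ with probability $\alpha=1-\beta$, and let $r'$ choose $p$ with probability $\gamma=1-\bar\gamma$. Give the pendant edges of $a,b,x,y$ the weights $2\ell_a,2\ell_b,\ell_x,\ell_y$. Put
\[
m_1=2\alpha+\tfrac\beta2,\quad m_2=\tfrac\alpha2+2\beta,\quad
G_1=\gamma(\alpha+\tfrac\beta2)+\bar\gamma m_1,\quad G_2=\gamma(\tfrac\alpha2+\beta)+\bar\gamma m_2.
\]
Summing over the four switchings gives
\begin{align*}
P(ab)&=\ell_a\ell_b, & P(xy)&=\ell_x\ell_y(\bar\gamma+\gamma s/2),\\
P(ay)&=\ell_a\ell_y(\gamma+\bar\gamma sm_1), & P(bx)&=\ell_b\ell_x\,sm_2,\\
P(aby)&=\ell_a\ell_b\ell_y(\gamma+\bar\gamma s), & P(bxy)&=\ell_b\ell_x\ell_y\,sG_2,\\
P(abx)&=\ell_a\ell_b\ell_x\,s, & P(axy)&=\ell_a\ell_x\ell_y\,sG_1.
\end{align*}
Set $\gamma=cs$. The last two equations in \eqref{eq:symmetry} hold when $\ell_x/\ell_a=(c+\bar\gamma)/G_2$ and $\ell_y/\ell_b=1/G_1$. Any positive ratios can be achieved with small pendant weights. The first two equations then become
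\[
(c+\bar\gamma)(\bar\gamma+\gamma s/2)-G_1G_2=0,\qquad m_2(c+\bar\gamma)G_1-(c+\bar\gamma m_1)G_2=0.
\]

These are polynomial equations in $c,\alpha,s$. At $s=0$ they reduce to
\[
c+1-m_1m_2=0,\qquad c\,m_2(m_1-1)=0.
\]
They are solved by $(c,\alpha)=(1/2,1/3)$, where $m_1=1$ and $m_2=3/2$. The Jacobian with respect to $(c,\alpha)$ is triangular there, with diagonal entries $1$ and $9/8$. By the implicit function theorem, there is a nearby solution for every small $s>0$, and it has $\alpha,\gamma\in(0,1)$.

This proves the result for $n=4$ under every equal-input model, and hence under every model containing JC. For larger $n$, attach the same weighted tree at the leaf $a$ of both networks.
\end{proof}

\section{Discussion}\label{sec:discussion}

Full identifiability of level-1 networks does not depend on a group structure on the states. A common reversible eigenbasis is enough, so the result covers the GTR models used for nucleotides and amino acids. Under equal-input models, full identifiability does not depend on a bound on the level either. For networks without short reticulations, Proposition~\ref{prop:noshort} also recovers every numerical parameter of the normal form. The proof of Theorem~\ref{thm:level1} uses only marginals on at most four leaves, and that of Theorem~\ref{thm:treechild} only marginals on at most five.

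Theorem~\ref{thm:collision} shows that generic and full identifiability differ at level-2, on exactly the class studied in \cite{EFG}. Each of its two networks has a single short reticulation. We do not claim that every network outside the well-spaced class shares a distribution with another network, and we have no characterization of those that do.

Theorem~\ref{thm:treechild} is proved only for equal-input models, since its proof uses partition probabilities. We do not know whether it holds under K2P, K3P or GTR. We also leave open the comparison of a well-spaced network with networks that are not strongly tree-child, and full identifiability of level-1 networks under the general Markov model.

\end{document}
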